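# Inverse Reinforcement Learning from Almost Every Good Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Inverse Reinforcement Learning (IRL) recovers a reward without solving any forward problem, provided that the expert is a stationary point of its return. We show that neither stationarity nor a parametric model of the expert's mistakes is needed. Fix a performance level reached by a fraction $e^{-K}$ of the policies, measured by a Gaussian law on their parameters. Apart from an exponentially small fraction of the policies reaching that level, each one with well-conditioned gradients reveals the reward weights through an explicit local formula. The return need not be concave, and the learner need not know the level. In finite MDPs with evenly visited states, the statement holds for ordinary volume on the set of policies, with error $O(K^{-1/2})$. The result covers satisficing, best-of-$n$ and Boltzmann choice among policies at once, and it tolerates arbitrary bias measured in nats. At fixed conditioning, we prove a matching minimax lower bound.

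## Introduction

The Gradient IRL (GIRL) algorithm of Pirotta and Restelli (2016) searches for a reward under which the expert's policy gradient vanishes. It needs no transition model and no planner. Its authors observe that, for a suboptimal expert, the output can be trusted only if the remaining gradient is small. Yet the suboptimal case is where a reward is most useful, because it lets the learner do better than the demonstrator. Later methods reach this case through a specified noise model, ranked demonstrations, or a sequence of improving policies.

This paper asks what a single policy reveals when we only know that it is good. Some good policies are misleading, but we prove that they are exponentially rare. Moreover, GIRL needs just one change. With linear rewards, it minimizes the gradient norm subject to the weights summing to one. For a stationary expert this constraint only fixes a scale. For a suboptimal expert it determines the answer, and we identify a linear constraint that gives the right one.

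With $q$ features and bounded conditioning, the resulting angular error is of order
$$
\sqrt{(q+\Delta)\left(\frac{1+\Lambda^2}{K}+\frac{L}{\sqrt K}\right)}. \tag{1}
$$
Here the expert lies in the best $e^{-K}$ fraction of the policies, and $\Delta$ measures how far its choice is from a typical member of that fraction. The constants $L$ and $\Lambda$ bound the curvature of the return. The numbers of states and of policy parameters do not appear. For $\Lambda\ge\sqrt q\,L$, we show that (1) cannot be improved, even with the full model and unlimited computation.

## Preliminaries

Consider an MDP without reward, with transition model $\mathcal P$ and discount $\gamma\in[0,1)$. Policies $\pi_\theta$ have parameters $\theta\in\mathbb R^d$. For features $\phi(s,a)\in\mathbb R^q$, $q\geq2$, define
$$
F(\theta)=(1-\gamma)\,\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^t\phi(s_t,a_t),\qquad J_v=v\cdot F .
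$$
The expert's weights form a unit vector $\omega$, and its return is $J=J_\omega$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Phi$ for the standard normal distribution function.

Fix $L,\Lambda>0$. A $C^2$ function $f$ is *regular* if, everywhere,
$$
|\nabla f|\le1,\qquad \|\nabla^2f\|\le L,\qquad \|\nabla^2f\|_F\le\Lambda .
$$
We call $F$ regular if $J_v$ is regular for every unit $v$. The gradient bound is a choice of scale.

Common policy classes are regular whatever the dynamics. Stop a trajectory at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$, and put
$$
Y=\sum_{t\le T}\nabla\log\pi_\theta(a_t|s_t),\qquad C=-\sum_{t\le T}\nabla^2\log\pi_\theta(a_t|s_t).
$$
With $r=v\cdot\phi(s_T,a_T)$, the standard likelihood-ratio identities are
$$
\nabla J_v=\mathbb E[Yr],\qquad \nabla^2J_v=\mathbb E[(YY^\top-C)r],\qquad \mathbb E[YY^\top]=\mathbb E[C]=:\mathcal I. \tag{2}
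$$

**Lemma 1.** *Suppose that (2) holds, $|\phi|\le1$, and $\log\pi_\theta(a|s)$ is concave in $\theta$. Suppose also that $\|\mathcal I\|\le I_{\max}$ and $\operatorname{tr}\mathcal I\le I_{\rm tr}$ for all $\theta$. Then $F/\sqrt{I_{\max}}$ is regular with $L=2\sqrt{I_{\max}}$ and $\Lambda=2\sqrt{I_{\rm tr}}$.*

*Proof.* For unit $v$, Cauchy–Schwarz gives $|\nabla J_v|^2\le I_{\max}$. Since $C\succeq0$, the Hessian $H$ of $J_v$ satisfies $-2\mathcal I\preceq H\preceq2\mathcal I$. Thus $\|H\|\le2I_{\max}$ and $\operatorname{tr}[(2\mathcal I-H)(2\mathcal I+H)]\ge0$. The latter gives $\|H\|_F^2\le4I_{\max}I_{\rm tr}$. ∎

The lemma covers Gibbs policies and fixed-covariance Gaussian policies that are linear in bounded features.

We measure sets of policies by $\mu=\mathcal N(0,I_d)$, and write $\mu_U=\mu(\cdot\mid U)$. A Borel set $U$ is *ascent-closed* for $J$ if, for each $\theta\in U$, it contains the connected component of $\theta$ in $\{J\ge J(\theta)\}$. Superlevel sets of $J$ are ascent-closed. So are their components, which describe experts confined to a local basin. Throughout,
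$$
K\ge4,\qquad \Gamma=\frac{K}{1+\Lambda^2+L\sqrt K}.
$$

## Laplacian Gradient Inverse Reinforcement Learning

We first assume that the expert's parameter $\theta$ and the derivatives of $F$ at $\theta$ are known. Define
$$
\mathcal Lf=\theta\cdot\nabla f-\operatorname{tr}\nabla^2f .
$$
Given any class of rewards $r$ with returns $J_r$, Laplacian GIRL (LGIRL) selects
$$
\hat r\in\arg\max_r\ \frac{\mathcal LJ_r(\theta)}{|\nabla J_r(\theta)|}, \tag{3}
$$
over the candidates with nonzero gradient. The denominator is the objective of GIRL.

**LGIRL properties.** Let $x=\nabla J(\theta)$. Where $x\ne0$, put
$$
e=\frac{x}{|x|},\qquad \Pi=I-ee^\top,\qquad \psi=\frac{\mathcal LJ}{|x|},\qquad R(f)=\mathcal Lf-\psi\,e\cdot\nabla f .
$$
The residual $R$ is linear in $f$, and $R(J)=0$. The next lemma takes the place of the stationarity condition.

**Lemma 2.** *Let $J$ and $f$ be regular, and let $U$ be ascent-closed for $J$ with $0<\mu(U)\le e^{-K}$. For $\eta\in(0,1]$, each of the events*
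$$
E_1=\{|x|\ge\eta,\ \psi<\sqrt K/4\},\qquad E_2=\{x\neq0,\ \psi\ge\sqrt K/4,\ |x|R(f)>\eta\psi\}
$$
*has $\mu_U$-probability at most $2\exp(-2^{-12}\eta^2\Gamma)$.*

*Proof.* Put $k=\sqrt K$ and $\lambda=\eta\Gamma/(256k)$. Then
$$
\lambda L\le\frac{\eta}{256},\qquad \lambda(1+\Lambda^2)\le\frac{\eta k}{256},\qquad \frac{\lambda k\eta}{16}=2^{-12}\eta^2\Gamma. \tag{4}
$$

*Step 1: moving Gaussian mass.* Let the vector field $u$ be $\frac12$-Lipschitz on $\mathbb R^d$ and $C^1$ on an open set $O$. Write $\delta u=\theta\cdot u-\operatorname{div}u$. The map $\theta\mapsto\theta+u(\theta)$ is injective.

If $\|B\|\le\frac12$, then $|\operatorname{tr}B^j|\le2^{2-j}\|B\|_F^2$ for $j\ge2$. The logarithmic series therefore gives $\log\det(I+B)\ge\operatorname{tr}B-\|B\|_F^2$. By a change of variables, every Borel $g\ge0$ satisfies
$$
\int_O g(\theta+u)\exp\!\Big(-\delta u-\tfrac12|u|^2-\|\nabla u\|_F^2\Big)\,d\mu\le\int g\,d\mu. \tag{5}
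$$

*Step 2: depth.* Let $\operatorname{dep}(\theta)=\operatorname{dist}(\theta,U^c)$. The Gaussian isoperimetric inequality (Sudakov and Tsirelson 1974; Borell 1975) states that the $t$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+t)$.

Write $\mu(U)=\Phi(-k')$. Since $\Phi(-k)\ge e^{-k^2}$ for $k\ge2$, we have $k'\ge k$. The $t$-neighborhood of $\{\operatorname{dep}>t\}$ lies in $U$, so
$$
\mu(\operatorname{dep}>t)\le\Phi(-k'-t)\le e^{-kt}\mu(U).
$$
Integrating this tail gives
$$
\int_U e^{k\operatorname{dep}/2}\,d\mu\le2\mu(U). \tag{6}
$$

Next, $J(\theta+u)\ge J(\theta)+x\cdot u-\frac L2|u|^2$. The vectors $u$ with $x\cdot u\ge\frac L2|u|^2$ form the ball of center $x/L$ and radius $|x|/L$, which is connected and contains $0$. Hence
$$
\theta\in U,\quad x\cdot u\ge\tfrac L2|u|^2\quad\Longrightarrow\quad\theta+u\in U. \tag{7}
$$

*Step 3: the event $E_1$.* Take $u=\lambda x$ and $g=\mathbf 1_Ue^{k\operatorname{dep}/2}$ in (5). For $\theta\in U$, the ball in (7) shows that $\operatorname{dep}(\theta+u)\ge\lambda|x|$. Also $\delta u=\lambda|x|\psi$. On $U\cap E_1$, the logarithm of the integrand is thus at least
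$$
\lambda|x|(k/2-\psi)-\lambda^2(1+\Lambda^2)\ge\lambda k\eta/16 .
$$
The bound follows from (4)–(6).

*Step 4: the event $E_2$.* Let $z=\nabla f$ and $O=\{x\ne0\}$. Define $W=|x|\Pi z$ on $O$ and $W=0$ elsewhere. On $O$,
$$
\nabla W=|x|\,\Pi\,\nabla^2f+\big(ze^\top-ez^\top-(e\cdot z)\Pi\big)\nabla^2J .
$$
Thus $\|\nabla W\|\le3L$ and $\|\nabla W\|_F\le3\Lambda$. Since $W$ is continuous and vanishes outside $O$, it is globally $3L$-Lipschitz. The antisymmetric matrix $ze^\top-ez^\top$ contributes nothing to the trace, so
$$
\delta W=|x|R(f)+|x|\,e^\top\nabla^2f\,e-(e\cdot z)\,e^\top\nabla^2J\,e\ \ge\ |x|R(f)-2L .
$$

Take $u=-\lambda W+L\lambda^2x$. Then $x\cdot u=L\lambda^2|x|^2$ and $|u|^2\le2\lambda^2|x|^2$, so (7) shows that this move maps $U$ into itself. Moreover, $u$ has Lipschitz constant at most $4\lambda L\le\frac12$, and $\|\nabla u\|_F\le4\lambda\Lambda$. On $U\cap E_2$, the exponent in (5) is at least
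$$
\lambda\psi(\eta-L\lambda)-2\lambda L-16\lambda^2(1+\Lambda^2)\ \ge\ \frac{\lambda k\eta}{8}-\frac1{128}-\frac{\lambda k\eta}{16}.
$$
Apply (5) with $g=\mathbf 1_U$ and use (4). ∎

**Meaning of LGIRL.** A rare set has most of its Gaussian mass near its boundary. From a typical point of the set, one therefore cannot move toward much more likely parameters without losing return. The reference law acts as an extra objective that balances the reward, and the balance reads $\mathcal Lf\approx(\psi/|x|)\,\nabla J\cdot\nabla f$.

This argument does not use linearity of the reward.

**Corollary 3.** *Let $\mathcal R$ be a finite reward class with a metric $\operatorname{dist}$, such that all $J_r$ and all $(J_r-J_{r'})/\operatorname{dist}(r,r')$ are regular. Let $J=J_{r^E}$ with $r^E\in\mathcal R$, let $U$ be as in Lemma 2, and let $\rho,\varepsilon\in(0,1]$. Call $\theta$ separating if $|x|\ge\rho$ and $|\Pi\nabla J_r|\ge\rho\operatorname{dist}(r,r^E)$ whenever $\operatorname{dist}(r,r^E)>\varepsilon$. Then*
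$$
\mu_U\big(\theta\text{ is separating},\ \operatorname{dist}(\hat r,r^E)>\varepsilon\big)\le2|\mathcal R|\exp(-2^{-14}\rho^6\varepsilon^2\Gamma).
$$

*Proof.* Take $\eta=\rho^3\varepsilon/2$. Exclude $E_1$, and exclude $E_2$ for each $f=(J_r-J)/\operatorname{dist}(r,r^E)$. At a separating $\theta$, put $y=\nabla J_{\hat r}$ and $t=\operatorname{dist}(\hat r,r^E)$. By (3),
$$
\psi|y|\le\mathcal LJ_{\hat r}=\psi\,e\cdot y+R(J_{\hat r}-J)\le\psi\,(e\cdot y+\eta t/\rho).
$$
Hence $|\Pi y|^2\le2(|y|-e\cdot y)\le\rho^2\varepsilon t$. This contradicts separation if $t>\varepsilon$. ∎

## Linear Reward Settings

Define
$$
D=[\nabla F_1,\dots,\nabla F_q],\qquad G=D^\top D,\qquad b=(\mathcal LF_1,\dots,\mathcal LF_q).
$$
Problem (3) now amounts to minimizing $|Dv|$ subject to $b\cdot v=1$. When $G$ is invertible, the solution has direction $G^{-1}b$.

The choice of constraint matters. For $F(\theta)=\theta$, GIRL on the simplex returns uniform weights whatever $\omega$ and $K$ are. LGIRL returns the direction of $\theta$.

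To include stationary experts, let $\sigma=\min_{|v|=1}|Dv|$ and fix a threshold $\tau$. The algorithm has two branches:

1. If $\sigma\le\tau$, return a unit vector $\hat\omega$ attaining $\sigma$.
2. Otherwise, return $\hat\omega=G^{-1}b/|G^{-1}b|$, or any unit vector if $b=0$.

Write $v_\perp$ for the component of $v$ orthogonal to $\omega$. The error is $|\hat\omega_\perp|$, the sine of the angle between the two directions. The conditioning at $\theta$ is
$$
\rho(\theta)=\min\{|Dv|:\ |v_\perp|=1\}\ \ge\ \sigma .
$$
It plays the role of the inscribed radius in Theorem 2 of Pirotta and Restelli (2016), and it can be positive when $D\omega=0$.

**Theorem 4 (Main theorem).** *Let $F$ be regular, and let $U$ be ascent-closed for $J_\omega$ with $0<\mu(U)\le e^{-K}$. For $\rho,\varepsilon\in(0,1]$, LGIRL with $\tau=\rho\varepsilon$ satisfies*
$$
\mu_U\big(\rho(\theta)\ge\rho,\ |\hat\omega_\perp|>\varepsilon\big)\ \le\ p:=4\cdot5^q\exp\!\big(-2^{-16}\rho^4\varepsilon^2\Gamma\big).
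$$
*The same bound holds if, in the second branch, the error is measured by $|\hat\omega-\omega|$.*

*Proof.* Suppose that $\rho(\theta)\ge\rho$. In the first branch, $\rho|\hat\omega_\perp|\le|D\hat\omega|\le\rho\varepsilon$.

For the second branch, set $\eta=\rho^2\varepsilon/4$. Take a $\frac12$-net of the unit sphere with at most $5^q$ points. Exclude $E_1$, and exclude $E_2$ for $f=J_v$ at every net point $v$. By Lemma 2, the excluded probability is at most $p$.

Since $|x|\ge\sigma>\eta$, we have $\psi\ge\sqrt K/4$. Put $\beta=\psi/|x|$. The norm of a linear functional is at most twice its maximum on the net, so
$$
R(J_v)\le2\eta\beta|v|\qquad\text{for all }v.
$$

Let $w=G^{-1}b$ and $y=Dw$. Then $\mathcal LJ_v=b\cdot v=y\cdot Dv$ for all $v$. Consequently,
$$
\psi=e\cdot y,\qquad R(J_v)=\Pi y\cdot Dv,\qquad \Pi y=D(w-\beta\omega).
$$
The last identity gives $\rho|w_\perp|\le|\Pi y|$. Taking $v=w_\perp$ in the middle one gives
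$$
|\Pi y|^2=R(J_{w_\perp})\le2\eta\beta|w_\perp|\le2\eta\beta|\Pi y|/\rho .
$$
Thus $|\Pi y|\le\rho\varepsilon\beta/2$. Using $\rho(\theta)\geq\rho$ and $\sigma>\rho\varepsilon$ in turn,
$$
|w_\perp|\le\varepsilon\beta/2,\qquad |w-\beta\omega|\le\beta/2. \tag{8}
$$
Hence $w\cdot\omega\ge\beta/2$, and the angle between $w$ and $\omega$ is at most $\arctan\varepsilon\le\varepsilon$. ∎

**From Sets to Experts.** Theorem 4 is a statement about the geometry of good policies. It therefore applies to many behavioral models at once. Let $\mathcal B$ denote its failure event.

**Corollary 5.** *Let the expert's parameter have law $P$.*

*(i) Let $Q$ be any mixture of laws $\mu_U$ allowed in Theorem 4. If $P\le e^\Delta Q$, then $P(\mathcal B)\le e^\Delta p$. If $\mathrm{KL}(P\|Q)\le\Delta$ and $p<1$, then $P(\mathcal B)\le(\Delta+\log2)/\log(1/p)$.*

*(ii) Suppose that $dP/d\mu=g(J)\mathbf 1_{U_0}$, where $g$ is any nondecreasing function and $U_0$ is ascent-closed. Let $K(\theta)=-\log\mu(J\ge J(\theta))$. Then $P(\mathcal B,\ K(\theta)\ge2K)\le p+e^{-K}$.*

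*Proof.* For (i), $Q(\mathcal B)\le p$. Data processing gives $\mathrm{KL}(P\|Q)\ge P(\mathcal B)\log(1/p)-\log2$.

For (ii), $P$ is a mixture of the laws $\mu_{U_t}$, where $U_t=U_0\cap\{g(J)>t\}$, $t>0$, is ascent-closed. If $\mu(U_t)\le e^{-K}$, apply Theorem 4. Otherwise, $\mu(K(\theta)\ge2K)\le e^{-2K}$ gives $\mu_{U_t}(K(\theta)\ge2K)\le e^{-K}$. ∎

Part (ii) includes an expert that accepts the first sampled policy above a threshold, takes the best of $n$ samples, or draws from a Boltzmann law over policies. The learner does not need to know which.

Part (i) gives the rate (1). If $P(U)=1$ and $\mu(U)=e^{-K}$, then $\mathrm{KL}(P\|\mu_U)=\mathrm{KL}(P\|\mu)-K$. Thus $K$ is the information needed to reach the performance level, and $\Delta$ is the information in the expert's choice beyond that.

**Finite MDPs.** In a finite MDP we can use ordinary volume, and derive the conditioning from the features. Let there be $S$ states and $A\ge2$ actions, and let $d^\pi$ be the normalized discounted state distribution. Assume $|\phi|\le1$ and the following.

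- **(C1)** $1/(\chi S)\le d^\pi(s)\le\chi/S$ for every stationary policy and every state.
- **(C2)** For every unit $v$ and every function $V$ of the state,
$$
\frac1{SA}\sum_{s,a}\big(v\cdot\phi(s,a)+\gamma\mathcal PV(s,a)-V(s)\big)^2\ge\kappa^2>0 .
$$

Condition (C2) keeps the features away from potential shaping. If the sum vanishes, then $J_v$ is constant, and $\omega$ and $\omega+v$ rank all policies identically.

Parametrize the policy at state $s$ by $\theta_s\in\mathbb R^{A-1}$ through
$$
B_j=\Phi(\theta_{s,j})^{1/(A-j)}\quad(j<A),\qquad B_A=0,\qquad \pi(a|s)=B_1\cdots B_{a-1}(1-B_a).
$$
This stick-breaking map is a diffeomorphism onto the open simplex. It sends $\mu$ to normalized volume on stationary policies.

**Theorem 6.** *Assume (C1) and (C2), and fix $\xi\in(0,1]$. There is $c=c(\gamma,A,\chi,\kappa,\xi)>0$ with the following property. Take any unit $\omega$ and any level $\ell\le\max_\pi J_\omega(\pi)-\xi$ such that $U=\{J_\omega\ge\ell\}$ has relative volume $e^{-K}$, $K\geq 4$. For every $\varepsilon\in(0,1)$, all but a fraction $5^{q+1}e^{-c\varepsilon^2K}$ of the policies in $U$ have invertible $G$ and satisfy*
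$$
\left|\frac{G^{-1}b}{|G^{-1}b|}-\omega\right|\le\varepsilon .
$$

*Proof.* All constants below depend only on $\gamma,A,\chi,\kappa,\xi$.

*Size of $K$.* Let $\pi^*$ be optimal and $t=\xi(1-\gamma)/2$. Advantages are bounded by $2/(1-\gamma)$, so the performance difference identity puts every policy $(1-t)\pi^*+t\pi$ in $U$. These policies have relative volume $t^{S(A-1)}$. Hence $K\le C_0S$. Since $\mathbb E_\mu e^{|\theta|^2/4}=2^{d/2}$, there is a constant $C_1$ with $\mu_U(|\theta|^2>C_1S)\le e^{-K}$.

*Smoothness.* Consider the distribution function $\Phi^{1/j}$. The logarithm of its density has second derivative $-1-(1-1/j)(\log\Phi)''\in[-1,0]$. Thus $\Phi^{1/j}$ and $1-\Phi^{1/j}$ are log-concave, and so is $\pi(a|s)$ as a function of $\theta$.

The associated location family has Fisher information at most one. By data processing, so does each stick-breaking coin. The Fisher matrix at a state is therefore diagonal with entries at most one. Lemma 1 applies with
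$$
I_{\max}=\frac{\chi}{(1-\gamma)S},\qquad I_{\rm tr}=\frac A{1-\gamma}.
$$
Since $K\le C_0S$, it follows that $\Gamma\ge c_1K$.

*Conditioning.* Fix a unit $v$ and a parameter with $|\theta|^2\le C_1S$. Let $Q^\pi$ be the usual unnormalized action-value function for $v\cdot\phi$, and set
$$
o(s)=\max_aQ^\pi(s,a)-\min_aQ^\pi(s,a)\le2/(1-\gamma).
$$
Taking $V=V^\pi$ in (C2) shows that the average of $o(s)^2$ is at least $\kappa^2$. So $o(s)\ge\kappa/2$ at $2c_2S$ or more states, where $c_2=3\kappa^2(1-\gamma)^2/32$. At least $c_2S$ of them also satisfy $|\theta_s|^2\le C_1/c_2$.

The linear map $Q\mapsto\sum_a\nabla_{\theta_s}\pi(a|s)Q(a)$ annihilates only constants. By compactness, at these states
$$
|\nabla_{\theta_s}J_v|=d^\pi(s)\Big|\sum_a\nabla_{\theta_s}\pi(a|s)Q^\pi(s,a)\Big|\ge c_3/S .
$$
Thus $|\nabla J_v|^2\ge c_2c_3^2/S$ for all unit $v$. After the rescaling of Lemma 1, which does not change the direction of $G^{-1}b$, we have $\sigma\ge\rho$ for a constant $\rho\in(0,1]$. The second branch of Theorem 4 applies. Adding the excluded probability $e^{-K}$ proves the claim. ∎

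Theorem 6 applies to very weak experts. By Gaussian concentration, $\ell$ exceeds the mean return of a random policy by only $O(\sqrt{K/S})$. If $K\to\infty$ and $K=o(S)$, this margin vanishes, yet the reward is recovered consistently. Any policy optimal for the recovered reward is then $2\varepsilon$-optimal for the true one, under any dynamics with the same features. By contrast, an exactly optimal policy of a finite MDP is generically shared by an open cone of weights (Ng and Russell 2000).

## An Analysis of Linear Reward Settings

**Optimality.** LGIRL uses only derivatives at the expert's parameter. We now show that global information cannot improve its worst-case rate at fixed conditioning.

**Theorem 7.** *Let $q\ge2$, $K\ge4$, $\Delta\ge0$ and $\Lambda\ge\sqrt q\,L>0$. There is an MDP and a policy class with regular $F$ such that the following holds. For every estimator given $\theta$ and the full model, there are a unit $\omega$, a superlevel set $U$ of $J_\omega$ with $0<\mu(U)\le e^{-K}$, and a law $P\le e^\Delta\mu_U$ for which*
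$$
P\left(\sigma\ge\tfrac14,\quad |\hat\omega_\perp|\ge\frac1{1400}\min\Big\{1,\sqrt{\frac{q+\Delta}{\Gamma}}\Big\}\right)\ge\frac13 .
$$

*Proof.* Put $n=q+\Delta$, $r^2=\min\{1,n/\Gamma\}/800$ and $t=2\sqrt K$. We use two instances of the form
$$
F(\theta_0,\theta')=\tfrac12\big(\theta_0-h(Z),\,Z\big).
$$
Here $Z=Z(\theta')\in\mathbb R^{q-1}$ is odd and $1$-Lipschitz, and $h$ is radial with $0\le h(z)\le|z|$. Each is realized by a one-state MDP with policy $\mathcal N(F(\theta),I)$ and features $\phi(a)=a$.

For $|w|\le r$, the reward with direction $(1,w)$ has the superlevel set
$$
U_w=\{\theta_0\ge t+h(Z)-w\cdot Z\}.
$$
The function $\theta_0+w\cdot Z$ is centered and $\sqrt2$-Lipschitz, so $\mu(U_w)\le e^{-K}$. Symmetry gives $\mu(U_w)\ge\mu(U_0)/2$. All these sets lie in $\bar U=\{\theta_0\ge t+h(Z)-r|Z|\}$. We will arrange that
$$
\mu(\bar U)\le e^{n/4}\mu(U_0). \tag{9}
$$
We use the Gaussian hazard-rate bound
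$$
\Phi(-a+y)\le e^{(a+1)y}\Phi(-a)\qquad(a,y\ge0). \tag{10}
$$

*Case 1: $r^2\le n(1+\Lambda^2)/(400K)$.* Take $h=0$ and
$$
Z_j=\frac1{\Lambda\sqrt m}\sum_{i=1}^m\sin(\Lambda\theta'_{j,i}).
$$
Then $F$ is regular once $m\geq\Lambda^2/L^2$. Since $\mathbb E\cos^2(\Lambda\theta'_{j,i})\ge\frac12$, we have $\mu(\sigma<\frac14)\to0$ as $m\to\infty$. Meanwhile $\mu(U_0)=\Phi(-t)$ stays fixed.

The $Z_j$ are independent and sub-Gaussian with variance proxy $\nu=\min\{1,\Lambda^{-2}\}$, by Gaussian concentration and Hoeffding's lemma. Hence $\mathbb Ee^{|Z|^2/(16\nu)}\le e^{q/8}$. By (10) and Young's inequality,
$$
\frac{\mu(\bar U)}{\mu(U_0)}\le\mathbb Ee^{(t+1)r|Z|}\le\exp\big(q/8+4\nu(t+1)^2r^2\big)\le e^{n/4}.
$$
The last step uses $t+1\le\frac52\sqrt K$ and $\nu\le2/(1+\Lambda^2)$.

*Case 2: otherwise.* Then $n\le K$ and $r^2\le nL/(400\sqrt K)$. Take
$$
Z=\theta',\qquad h(z)=\big(\sqrt{1+L^2|z|^2}-1\big)/L .
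$$
We have $|\nabla h|\le1$ and $0\preceq\nabla^2h\preceq LI$. Thus $F$ is regular and $\sigma\ge\frac14$ everywhere.

For $0\le a\le1$, one has $a|z|-h(z)\le a^2/L$. Take $a=10r$, and put $y=10r^2/L\le n/(40\sqrt K)$. By convexity,
$$
h(z)-r|z|\ge0.9\,h(z)-y\ge h(0.9z)-y .
$$
The density of $0.9Z$ is at most $(10/9)^q$ times that of $Z$. Therefore (10) gives
$$
\mu(\bar U)\le(10/9)^q\,\mathbb E\big[\Phi(-t-h(Z))\,e^{(t+1+|Z|)y}\big].
$$
The two factors are oppositely monotone in $|Z|$, so the expectation is at most the product of their expectations. Gaussian concentration then gives
$$
\frac{\mu(\bar U)}{\mu(U_0)}\le(10/9)^q\exp\big((t+1+\sqrt q)y+y^2/2\big)\le e^{n/4}.
$$

*Testing.* The sine distance is a metric on lines, and it is at least $|w-w'|/2$ between the lines through $(1,w)$ and $(1,w')$. Call an estimate successful if its error is below $r/48$.

If $\Delta<q$, choose $12^{q-1}$ points in the ball of radius $r$ at mutual distance at least $r/12$. Their success events are disjoint. By (9), the average success probability under the laws $\mu_{U_w}$ is at most $2e^{q/2}/12^{q-1}<\frac12$.

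If $\Delta\ge q$, let $P=\mu(\cdot\mid U_0\cap\{Z_1\ge0\})$. For both $w=0$ and $w=(r,0,\dots,0)$, we have $P\le2e^{n/4}\mu_{U_w}\le e^\Delta\mu_{U_w}$. The estimator fails with probability at least $\frac12$ for one of these rewards.

All the laws used have $\mu$-density at most $2/\mu(U_0)$. In Case 1, a large $m$ therefore makes $P(\sigma<\frac14)\le\frac16$ for each of them. ∎

**Experts Trained by Policy Gradient.** Sampling from $\mu_U$ may be computationally hard. The same formula also works for experts produced in polynomial time by noisy policy gradient with weight decay:
$$
\theta_{j+1}=\theta_j+h\big(\beta\nabla J(\theta_j)-\theta_j\big)+\sqrt{2h}\,\xi_j .
$$
Here $\beta>0$ is unknown to the learner, and $\theta_0$ and the $\xi_j$ are independent with law $\mu$. Stop at a uniform time in $[0,Nh]$, shortening the last step accordingly. We assume neither convergence nor mixing.

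**Theorem 8.** *Let $F$ be regular with bounded continuous third derivatives. Suppose that $h<1/(6+6\beta L)$ and $\iota:=1/(Nh)+8(L+1/\beta)^2dh\le1$. At the stopped parameter,*
$$
\mathbb E\,|b/\beta-G\omega|^2\le\frac{4q(1+\Lambda^2+L\beta)}{\beta^2}+\iota .
$$

Wherever $\sigma\ge\rho$, we have $|G^{-1}b/\beta-\omega|\le\rho^{-2}|b/\beta-G\omega|$. The first term is thus the square of rate (1) with $K=\beta^2$ and $\Delta=0$.

*Proof.* Let $V=|\theta|^2/2-\beta J$, whose gradient has Lipschitz constant $L'=1+\beta L$, and let $p_*\propto e^{-V}$. Let $p_t$ be the density at time $t$, and set $\zeta=\nabla\log(p_t/p_*)$. Balasubramanian et al. (2022) prove that, for $h<1/(6L')$ and $t$ uniform in $[0,Nh]$,
$$
\mathbb E|\zeta|^2\le\frac{2\,\mathrm{KL}(p_0\|p_*)}{Nh}+8L'^2dh .
$$
Gaussian concentration gives $\mathrm{KL}(\mu\|p_*)\le\beta^2/2$. Hence $\mathbb E|\zeta|^2\le\beta^2\iota$.

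Write $\delta_Vu=u\cdot\nabla V-\operatorname{div}u$. Each $p_t$ has all moments, so integration by parts gives $\mathbb E\,\delta_Vu=\mathbb E[u\cdot\zeta]$ when $u$ and its derivatives grow polynomially. Put $u_i=\nabla F_i$, $H_i=\nabla^2F_i$ and $X=b-\beta G\omega$, so that $X_i=\delta_Vu_i$. Direct differentiation gives Bochner's identity in the form
$$
\delta_V(X_iu_i+H_iu_i)=X_i^2-u_i^\top\nabla^2V\,u_i-\|H_i\|_F^2 .
$$
Sum over $i$, take expectations, and use $|DX|\le|X|$:
$$
\mathbb E|X|^2\le q(1+\beta L+\Lambda^2)+\beta\sqrt\iota\,\big(\sqrt{\mathbb E|X|^2}+qL\big).
$$
Young's inequality and $\iota\le1$ finish the proof. ∎

## Approximated Gradients and Policy Parameters

LGIRL needs neither the transition model nor further interaction. When $\theta$ is known, (2) shows that each expert trajectory provides the unbiased estimates
$$
Y\phi(s_T,a_T)^\top\ \text{ of }D,\qquad \big(\theta\cdot Y-|Y|^2+\operatorname{tr}C\big)\phi(s_T,a_T)\ \text{ of }b .
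$$

**Proposition 9.** *Suppose that $\|\hat D-D\|\le\alpha$ and $|\hat b-b|\le\alpha\sqrt K$, where $\alpha=\rho^2\varepsilon^3/10$. Run LGIRL on $(\hat D,\hat b)$ with threshold $2\rho\varepsilon$. Then Theorem 4 holds with error $3\varepsilon$ and the same $p$.*

*Proof.* In the first branch, $|D\hat\omega|\le3\rho\varepsilon$. In the second, $\sigma>\rho\varepsilon$, so (8) holds outside the excluded event. Use the notation of that proof, with $\hat G=\hat D^\top\hat D$ and $\hat w=\hat G^{-1}\hat b$. We have $\|\hat G-G\|\le3\alpha$, $|w|\le3\beta/2$ and $\sqrt K\le4\beta$. Therefore
$$
|\hat w-w|\le\frac{|\hat b-b|+\|\hat G-G\|\,|w|}{(2\rho\varepsilon)^2}\le\frac{\varepsilon\beta}4 .
$$
It follows that $|\hat w_\perp|\le3\varepsilon\beta/4$ and $\hat w\cdot\omega\ge\beta/4$. ∎

If each of the two estimates has total variance at most $\Sigma$, averaging $2\Sigma/(\delta\alpha^2)$ trajectories achieves this accuracy with probability $1-\delta$.

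In the setting of Theorem 6, the policy need not be known. Every state-action pair has positive occupancy, so the demonstrations consistently estimate the policy, the initial law and the transitions. Both $D$ and $b$ are continuous in these quantities. We claim only consistency for this plug-in step.

## Related Work

The closest IRL method is GIRL (Pirotta and Restelli 2016), from which we take the Gram matrix and the aim of avoiding the forward problem. Metelli, Pirotta, and Restelli (2017) use the trace of the policy Hessian to choose among rewards with zero gradient. Ramponi et al. (2020) account for noise in the estimated Jacobian. Both retain a stationary expert. Other methods drop stationarity by observing a sequence of updates (Ramponi, Drappo, and Restelli 2020) or ranked demonstrations (Brown et al. 2019).

Entropy-regularized IRL has identification results and fast rates for a specified form of suboptimality (Cao, Cohen, and Szpruch 2021; Schlaginhaufen and Kamgarpour 2026). Bounds on the demonstrators' suboptimality instead lead to feasible sets of rewards (Poiani et al. 2024; Kim et al. 2026). Armstrong and Mindermann (2018) show that some assumption on the expert is unavoidable, and Skalse and Abate (2024) show that small errors in a behavioral model can cause large errors in the reward. We assume a reference measure and a restricted reward class. Within that setting, Corollary 5 and Theorem 7 determine the cost of any further misspecification.

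Our expert models have precedents. Sampling from a top quantile is Taylor's (2016) quantilizer, and measuring optimization by a log-quantile was proposed by Yudkowsky (2008). Laidlaw and Dragan (2022) introduce the Boltzmann distribution over policies and leave reward learning from it open. Chan, Critch, and Dragan (2021) observe that a correctly modeled irrational expert can be more informative than a rational one.

The formula $G^{-1}b$ is Hyvärinen's (2005) score-matching estimator for the family $e^{w\cdot F}\mu$, evaluated on one observation. The multiplier $\psi/|x|$ is related to Rugh's (1997) microcanonical temperature. One-sample estimation of Gibbs models is studied by Chatterjee (2007) and Dagan et al. (2021), and Humplik and Tkačik (2016) fit an unknown link function from many samples. Theorem 8 follows the idea of Jayakumar et al. (2024) that local estimators remain valid on metastable samples.

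To our knowledge, the new points are that this estimator works on every rare ascent-closed set with no Gibbs form, that isoperimetry converts the set's measure into an error bound, and that the resulting rate is minimax.

## Conclusions and Future Work

Under the smoothness and conditioning assumptions above, almost every sufficiently good policy determines its reward. The reward can be read from the expert's own trajectories without solving a forward problem, and at fixed conditioning the rate is optimal for $\Lambda\ge\sqrt q\,L$.

We have not optimized the numerical constants, the dependence on $\rho$, or the number of trajectories. It remains open to prove an analogue for counting measure on deterministic policies, and to learn the reference measure from a population of experts.
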